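# A Polynomial-Size Convex Hull Formulation for Generators with Multiple Operating Ranges under Common Ramp Limits and Convex Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convex hull prices can be obtained from a linear program once the convex hull of each generator is known. Yu, Guan, and Chen described this hull for a generator with time-variant parameters whose online output lies in a single interval. We remove the single-interval requirement. The generator may follow any explicitly given state transition graph, with state-dependent output ranges and fixed costs. The ramp limits and the convex piecewise linear production cost may vary over time, but must be common to all online states. For this class, which includes generators with prohibited operating zones, we give an exact linear formulation. Its size is polynomial in the numbers of periods, states, and cost pieces, regardless of the magnitudes of the data. For rational data, a version of it can be constructed in polynomial time. The degree of the polynomial is high, so the contribution is theoretical. We also show that no polynomial bound holds in general if the ramp limits or the marginal costs depend on the online state.**

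***Index Terms*—Convex Hull Pricing, Extended Formulation, Prohibited Operating Zones.**

## Nomenclature

*A. Set and Dimension*

- $T$: number of periods, $T\ge2$.
- $\mathcal Q_s$, $\mathcal E_s$: states of period $s$, and allowed transitions into period $s$.
- $Q$, $N$: upper bounds on the numbers of states and cost pieces per period.
- $\Theta_s$: thresholds of period $s$, at most $K=2Q+N$ in number.

*B. Parameters*

- $u(q)$, $R(q)$: on/off status and output range of state $q$.
- $V^u_s(\tau)$, $V^e_s(\tau)$: ramp-up and ramp-down limits for the status pair $\tau$.
- $f_s$: production cost function of period $s$.
- $\mu_i$, $D_i$, $g_i$: scale, remainder bound, and grid size of level $i$.

*C. Decision Variables*

- $\chi_e$: indicator of transition $e$.
- $x_s$, $\phi_s$: output and production cost in period $s$.
- $\lambda_a$: flow on arc $a$.
- $\xi_{a,s}$, $r_{a,s}$: new and accumulated rounding remainders on arc $a$.

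## I. Introduction

Marginal prices in a day-ahead electricity market need not support the cleared schedule, because commitment decisions are discrete. The system operator compensates participants through uplift payments. Convex hull prices minimize the total uplift [1], [2], and they are dual multipliers of a linear program in which each generator is replaced by its convex hull [3]. It is therefore important to know which generators have a convex hull description of polynomial size.

Two approaches give such descriptions under ramping constraints. The first attaches a dispatch polytope to every possible online interval [4]–[6]. Yu, Guan, and Chen [7, Theorem 2] used it to capture the time-variant limits, maximum up times, and flexible minimum up and down times of the Midcontinent ISO. Bacci et al. [8] treated nonlinear convex costs. The second approach lists the outputs that can occur at an extreme point and builds a network on them [6]. Recent formulations with fewer variables are studied in [9], [10].

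The first approach requires the dispatch region of an online interval to be convex. This fails when the generator has prohibited operating zones [11], or when its output limits depend on a mode that can change while ramping remains in force. The second approach requires a short list of outputs, which time-variant ramp limits destroy. For multi-mode pumped-storage units, which also have a reservoir, Yang, Pan, and Hesamzadeh [12] recently gave an exact formulation that enumerates mode sequences and can be exponentially large. They also gave an approximation that restricts outputs to a grid at mode changes. We know of no polynomial-size exact formulation that combines time-variant ramping with even one prohibited zone per period.

This paper makes the following contributions.

1. We extend the convex hull theorem of [7] to any explicitly given state graph with state-dependent output ranges and fixed costs. The ramp limits and the convex piecewise linear cost are time-variant and common to the online states. The formulation is exact and has size $O(Q^3K^4T^8\log^5(KT))$ for arbitrary real data.
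2. For systems of such generators with rational data, we obtain exact convex hull prices from one linear program constructed in polynomial time.
3. We show that the size can be $2^{\Omega(\sqrt T)}$ if either the ramp limits or the marginal costs depend on the online state, even with two states per period.

Section II recalls the pricing problem, and Section III discusses two known special cases. Section IV presents the model and the main theorem. Section V treats pricing and the lower bound, and Section VI concludes. The main theorem is proved in Appendix A.

## II. Convex Hull Prices and Uplift Payments

Let generator $j$ have feasible set $\mathcal X_j$ in the variables $(\chi_j,x_j,\phi_j)$. Its cost $C_j$ is $\sum_s\phi_{js}$ plus a linear function of $\chi_j$. The system problem, assumed feasible, is

$$
Z^*=\min\Big\{\sum_jC_j:\ \sum_jE_jx_j\ge p,\ \ (\chi_j,x_j,\phi_j)\in\mathcal X_j\ \ \forall j\Big\}. \tag{1}
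$$

At a price vector $\gamma\ge0$, the uplift as defined in [1], [7] equals $Z^*-Z(\gamma)$, where

$$
Z(\gamma)=\gamma^\top p+\sum_j\min_{\mathcal X_j}\big(C_j-\gamma^\top E_jx_j\big). \tag{2}
$$

A convex hull price is a maximizer of $Z(\gamma)$. Each minimum in (2) depends only on $\operatorname{conv}(\mathcal X_j)$, so we now consider one generator and drop its index.

## III. Formulations for Two Special Cases

*1) Generators with one online range:* The formulation of [7] selects online and offline intervals by a path flow. Each online interval carries a scaled copy of its dispatch constraints, for a total size of $O(NT^3)$. This works because an offline period separates the dispatch decisions on its two sides. A change of online range gives no such separation. With two ranges per period, the dispatch region of one interval can be a union of $2^T$ polytopes.

*2) Generators with few candidate outputs:* If the outputs at extreme points belong to a short list, one can use a flow on these outputs, as in [6]. With time-variant ramping the list can be exponential. For example, the constraints $x_0=0$ and $0\le x_s-x_{s-1}\le2^{s-1}$ define a polytope whose vertices have $2^T$ different values of $x_T$.

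## IV. A Formulation for Generators with Multiple Ranges

### A. Features of the general model

*1) States and transitions:* Each period $s=0,\dots,T+1$ has its own set $\mathcal Q_s$ of at most $Q$ states. The allowed transitions form arbitrary sets $\mathcal E_s\subseteq\mathcal Q_{s-1}\times\mathcal Q_s$. A state $q$ is ON if $u(q)=1$ and OFF if $u(q)=0$. The dummy periods $0$ and $T+1$ each have a single OFF state.

*2) Output ranges:* Each state has a nonempty compact interval $R(q)\subseteq[0,\infty)$, with $R(q)=\{0\}$ for OFF states. Ranges may overlap or be disjoint.

*3) Ramp limits and costs:* For $s=1,\dots,T+1$ and each status pair $\tau\in\{0,1\}^2$, let

$$
W_s(\tau)=[-V^e_s(\tau),\,V^u_s(\tau)],\qquad V^e_s(\tau),V^u_s(\tau)\ge0.
$$

For $s=1,\dots,T$, the function $f_s$ is a maximum of at most $N$ affine functions.

A *schedule* is a sequence $(q_s,x_s)_{s=0}^{T+1}$ such that

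$$
x_s\in R(q_s),\qquad(q_{s-1},q_s)\in\mathcal E_s,\qquad x_s-x_{s-1}\in W_s\big(u(q_{s-1}),u(q_s)\big). \tag{3}
$$

The set $\mathcal X$ consists of all $(\chi,x,\phi)$ in which $\chi$ is the transition incidence vector of a schedule, $x=(x_1,\dots,x_T)$ is its output, and $\phi_s\ge u(q_s)f_s(x_s)$ for $s=1,\dots,T$.

**Remark 1.** The generator of [7] is a special case. Let a state record the status and the period in which that status began. All up-time and down-time rules then amount to deleting transitions. The interval variables of [7], and hence its start-up and shut-down costs, are linear in $\chi$. The pairs $\tau=(0,1)$ and $(1,0)$ carry the start-up and shut-down ramp limits. We take nonbinding limits at $s=T+1$, and also at $s=1$ for an initially online generator.

Adding a choice among $m$ online ranges gives $Q=O(mT)$. Fixed costs of ranges and costs of switching between them are also linear in $\chi$.

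### B. Scales and rounded ramp limits

The formulation represents an output trajectory on successively coarser grids. The state of a period is selected at the scale that matches the distance of its output from the nearest threshold. At that scale, only polynomially many grid points are relevant.

The *thresholds* $\Theta_s$ are the endpoints of the ranges of period $s$, together with the breakpoints of $f_s$. In particular, $\Theta_0=\Theta_{T+1}=\{0\}$. The *margin* of period $s$ in a schedule is $d_s=\operatorname{dist}(x_s,\Theta_s)$.

Consider positive scales $\mu_1,\dots,\mu_B$ with $\mu_{i+1}\ge2\mu_i$. A period has *level* $0$ if $d_s=0$, and level $i\ge1$ if $\mu_i\le d_s<2\mu_i$. A schedule is *regular* if every period has a level.

The next lemma combines the standard structure of ramping vertices (cf. [6]) with a counting bound due to Goemans [13]. We include a proof of both.

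**Lemma 1.** *There are scales with $B=O(KT\log(KT))$ and the following property. For every schedule, the vector $(x_s,f_s(x_s))_{s=1}^T$ is a convex combination of the corresponding vectors of regular schedules with the same states.*

*If all thresholds and ramp limits are integers, and all ranges lie in $[0,U]$ with $U\ge1$, the property also holds for $\mu_i=2^{i-1}$ and $B=\lfloor\log_2U\rfloor+1$.*

*Proof.* Fix a schedule. Let $I_s=\{x_s\}$ if $x_s\in\Theta_s$. Otherwise let $I_s$ be the closed interval between the two thresholds adjacent to $x_s$. Then $I_s\subseteq R(q_s)$, and $f_s$ is affine on $I_s$. It suffices to make regular all vertices $x'$ of the polytope defined by $x'_s\in I_s$ and the ramp constraints in (3).

At such a vertex, cut the horizon at each step where neither ramp constraint is tight. Every resulting block contains a period whose output is a threshold, since otherwise the block could be shifted in both directions. Let $\omega\in\mathbb R^n$, with $n=O(KT)$, list the thresholds and ramp limits of all periods. Every positive margin of $x'$ then belongs to

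$$
\Delta=\{y^\top\omega:\ y\in\{-1,0,1\}^n\}\cap(0,\infty).
$$

For integer data, each positive margin is thus an integer in $[1,U]$. This proves the second statement.

In general, let $\mu_1=\min\Delta$, and let $\mu_{i+1}$ be the least element of $\Delta$ that is at least $2\mu_i$, as long as one exists. If $\Delta$ is empty, take $B=0$. The intervals $[\mu_i,2\mu_i)$ cover $\Delta$. Each $\mu_i$ exceeds the sum of its predecessors, so the $2^B$ subset sums of the scales are distinct. Each has the form $y^\top\omega$ with $y\in\{-B,\dots,B\}^n$. Hence $2^B\le(2B+1)^n$, and $B=O(n\log n)$. ∎

Fix either choice of scales from Lemma 1. Put $\mu_0=0$ and

$$
H=\lceil\log_2(T+1)\rceil,\qquad D_i=\frac{\mu_i}{8H+16},\qquad g_i=\frac{D_i}{4T+4}. \tag{4}
$$

Note that $D_0=0$ and $\sum_{l\le i}D_l\le2D_i$. For each ramp limit $V$, define

$$
V^{(0)}=V,\qquad V^{(i)}=g_i\max\{0,\lfloor V^{(i-1)}/g_i\rfloor-1\}\quad(1\le i\le B).
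$$

Let $W^i_s(\tau)$ be the interval obtained from $W_s(\tau)$ by replacing each limit $V$ with $V^{(i)}$. Define $\widehat W^i_s(\tau)$ in the same way from the differences $V^{(i-1)}-V^{(i)}$.

**Lemma 2.** *Let $i\ge1$, and omit $s$ and $\tau$. Then $W^{i-1}=W^i+\widehat W^i$ and $\widehat W^i\subseteq[-2g_i,2g_i]$. Moreover, every $\delta\in W^{i-1}$ can be written as $\delta'+\delta''$ with $\delta'\in W^i\cap g_i\mathbb Z$ and $\delta''\in\widehat W^i$.*

*Proof.* The first two claims follow from $0\le V^{(i-1)}-V^{(i)}<2g_i$. For the last, suppose by symmetry that $0\le\delta\le V^{(i-1)}$, where $V$ is the ramp-up limit. Take $\delta'=\min\{V^{(i)},g_i\lfloor\delta/g_i\rfloor\}$. If $\delta'=V^{(i)}$, then $0\le\delta-\delta'\le V^{(i-1)}-V^{(i)}$. Otherwise $V^{(i)}>0$, and so $0\le\delta-\delta'<g_i\le V^{(i-1)}-V^{(i)}$. ∎

### C. The convex hull result

We use a flow in an acyclic hypergraph, following Martin, Rardin, and Campbell [14]. Scaled polytopes are attached to its arcs as in [5], [15]. Segments with discrete end values and continuous interior values also appear in [12], and the successive rounding of data is in the spirit of capacity scaling [16].

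*1) Labels:* A *level-$i$ label* is a triple $(s,q,X)$ with $q\in\mathcal Q_s$ and

$$
X\in\Theta_s\ \text{ if }i=0,\qquad X\in g_i\mathbb Z\ \text{ and }\ \operatorname{dist}(X,\Theta_s)\le3\mu_i\ \text{ if }i\ge1.
$$

We write $X_\alpha$ for the value $X$ of a label $\alpha$. The label is *safe* if $X\in R(q)$ and $\operatorname{dist}(X,\Theta_s)\ge\mu_i/2$. A safe label of level $i\ge1$ has an ON state. Moreover, the interval $(X-\mu_i/2,X+\mu_i/2)$ lies in $R(q)$, and $f_s$ is affine on it.

*2) Nodes:* A node is a tuple $v=(i,h,\alpha,\beta)$ with level $0\le i\le B$ and depth $0\le h\le H$. Here $\alpha$ and $\beta$ are level-$i$ labels at periods $t<k$. The *interior* of $v$ is $J(v)=\{t+1,\dots,k-1\}$.

For $t<s\le k$, let $\tau_s(v)$ be the status pair of periods $s-1$ and $s$ when the two ends have the states of their labels and all interior periods are ON. The root $v_0$ has $i=h=0$ and the unique level-0 labels of periods $0$ and $T+1$.

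*3) Arcs:* Three kinds of arcs leave $v=(i,h,\alpha,\beta)$. Each is said to have level $i$.

- **Split.** If $h<H$, there is one arc for every safe level-$i$ label $\zeta=(s,q,X)$ with $s\in J(v)$. Its children are $(i,h+1,\alpha,\zeta)$ and $(i,h+1,\zeta,\beta)$.
- **Rounding.** If $i<B$, there is one arc for every pair of level-$(i+1)$ labels $\alpha',\beta'$ that have the same periods and states as $\alpha,\beta$ and satisfy $|X_\alpha-X_{\alpha'}|,|X_\beta-X_{\beta'}|\le D_{i+1}/2$. Its only child is $(i+1,0,\alpha',\beta')$.
- **Stop.** There is one arc without children if $k=t+1$, the states of $\alpha,\beta$ form a transition $e\in\mathcal E_k$, and $X_\beta-X_\alpha\in W^i_k(\tau_k(v))$.

The hypergraph is acyclic because $(i,h)$ increases lexicographically. Let $\operatorname{out}(v)$ be the set of arcs leaving $v$, and $\operatorname{in}(v)$ the set of arcs having $v$ as a child. Let $\mathcal S_s$ be the set of split arcs at period $s$, and $\mathcal P_e$ the set of stop arcs for transition $e$.

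For a split arc $a$ with label $(s,q_a,X_a)$, define

$$
\ell_a(Y)=u(q_a)f_s(X_a)+c_a(Y-X_a). \tag{5}
$$

Here $c_a$ is the slope of $f_s$ at $X_a$ if $a$ has positive level, and $c_a=0$ at level $0$.

*4) Constraints:* Every arc $a\in\operatorname{out}(v)$ has variables $\lambda_a\ge0$ and $r_{a,s}$ for $s\in J(v)$. A rounding arc also has variables $\xi_{a,t},\dots,\xi_{a,k}$. On other arcs we set $\xi=0$. For every node $v=(i,h,\alpha,\beta)$ we require

$$
\sum_{a\in\operatorname{out}(v)}\lambda_a-\sum_{a\in\operatorname{in}(v)}\lambda_a=1_{\{v=v_0\}}, \tag{6a}
$$

$$
\sum_{a\in\operatorname{out}(v)}r_{a,s}=\sum_{a\in\operatorname{in}(v)}(r_{a,s}+\xi_{a,s}),\qquad s\in J(v), \tag{6b}
$$

$$
|r_{a,s}|\le D_i\lambda_a,\qquad a\in\operatorname{out}(v),\ s\in J(v). \tag{6c}
$$

For every rounding arc $a$ leaving $v$ we require

$$
\xi_{a,t}=(X_\alpha-X_{\alpha'})\lambda_a,\qquad\xi_{a,k}=(X_\beta-X_{\beta'})\lambda_a, \tag{6d}
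$$

$$
\xi_{a,s}-\xi_{a,s-1}\in\lambda_a\widehat W^{i+1}_s(\tau_s(v)),\qquad t<s\le k, \tag{6e}
$$

$$
|\xi_{a,s}|\le D_{i+1}\lambda_a/2,\qquad t\le s\le k. \tag{6f}
$$

Finally, for every transition $e$ and $s=1,\dots,T$,

$$
\chi_e=\sum_{a\in\mathcal P_e}\lambda_a,\qquad x_s=\sum_{a\in\mathcal S_s}(X_a\lambda_a+r_{a,s}), \tag{6g}
$$

$$
\phi_s\ge\sum_{a\in\mathcal S_s}\big(\ell_a(X_a)\lambda_a+c_ar_{a,s}\big). \tag{6h}
$$

Constraints (6a) select a recursive subdivision of the horizon. Constraints (6d)–(6f) describe the part of the output removed by one rounding. Constraints (6b)–(6c) carry the accumulated remainder to the arc that selects the state of a period, and (6g)–(6h) recover the original variables.

**Theorem 1.** *For every generator described in Section IV-A, the projection of (6) onto $(\chi,x,\phi)$ equals $\operatorname{conv}(\mathcal X)$. In particular, every linear objective in these variables that has a finite minimum over (6) has a minimizer with binary $\chi$.*

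*The system has $O((B+1)Q^3K^3T^7\log^4T)$ variables and constraints. Consequently:*

1. *For arbitrary real data, $\operatorname{conv}(\mathcal X)$ has a linear extended formulation of size $O(Q^3K^4T^8\log^5(KT))$.*
2. *For rational data, a linear extended formulation can be constructed in time polynomial in the input length.*

*Proof.* See Appendix A. ∎

**Remark 2.** Part 1 uses the first choice of scales in Lemma 1, which we do not claim to compute efficiently. Part 2 uses the second choice. For a generator with a single online range, the formulation of [7] is much smaller and remains preferable.

## V. Exact Pricing and Limits of the Model

### A. Pricing by one linear program

**Corollary 1.** *Suppose that all generators in (1) are as in Section IV-A and that the data are rational. Replacing each $\mathcal X_j$ by the formulation in part 2 of Theorem 1 gives a linear program constructible in polynomial time. Every optimal dual vector of its system-wide constraints is a convex hull price.*

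*Proof.* By Theorem 1, dualizing the system-wide constraints of this program gives the function (2). By linear programming duality, the optimal multipliers maximize this function. ∎

### B. State-dependent ramp limits and marginal costs

The model lets ranges and fixed costs depend on the online state. The two remaining kinds of data cannot be treated in the same way. This follows from the known behavior of subset-sum polytopes [17], [18].

**Proposition 1.** *Extend the model by allowing either (a) the ramp-up limit or (b) the slope of a linear production cost to depend on the ON state. In each case, for infinitely many $T$, there is a generator with two states per period for which every linear extended formulation of the convex hull has $2^{\Omega(\sqrt T)}$ inequalities.*

*Proof.* Every linear extended formulation of $\operatorname{conv}\{zz^\top:z\in\{0,1\}^\nu\}$ has at least $1.5^\nu$ inequalities [19]. Taking faces and affine images does not increase the number needed.

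For $\nu\ge2$, introduce binary variables $\bar z_j$ and $y_{jk}^{00},y_{jk}^{01},y_{jk}^{10},y_{jk}^{11}$ for $j<k$, subject to

$$
y_{jk}^{00}+y_{jk}^{01}+y_{jk}^{10}+y_{jk}^{11}=1,\qquad y_{jk}^{10}+y_{jk}^{11}+\bar z_j=1,\qquad y_{jk}^{01}+y_{jk}^{11}+\bar z_k=1.
$$

The solutions correspond to the binary vectors $z=\mathbf 1-\bar z$, with $y^{11}_{jk}=z_jz_k$. Each left side is at most four. Adding the equations with distinct powers of five as weights therefore gives one equivalent equation $\sum_{j=1}^ma_j\sigma_j=b$, with $m=O(\nu^2)$ and $a_j>0$. The convex hull $S$ of its binary solutions needs $2^{\Omega(\sqrt m)}$ inequalities.

In both constructions, periods $1,\dots,T$ have two ON states, numbered $0$ and $1$. The ranges are $[0,b]$, except for the range $\{b\}$ in period $T$. The ramp limits into period $T+1$ are nonbinding.

(a) Let $T=m$, let $\sigma_s$ be the state of period $s$, and impose $0\le x_s-x_{s-1}\le a_s\sigma_s$. The inequality $\sum_sa_s\sigma_s\ge b$ is valid, and its face projects onto $S$.

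(b) Let $T=2m$, and let the transitions force periods $2j-1$ and $2j$ to share a state $\sigma_j$. Impose $x_{2j-1}=x_{2j-2}$ and $0\le\delta_j\le a_j$, where $\delta_j=x_{2j}-x_{2j-1}$. Let the two periods have costs $(1+2\sigma_j)x_{2j-1}$ and $(3-2\sigma_j)x_{2j}$. Every feasible point satisfies

$$
\phi_{2j-1}+\phi_{2j}-2(x_{2j-1}+x_{2j})+a_j\sigma_j\ \ge\ (1-2\sigma_j)\delta_j+a_j\sigma_j\ \ge\ 0.
$$

The middle expression vanishes exactly when $\delta_j=a_j\sigma_j$. Hence the face on which the left side vanishes for all $j$ projects onto $S$. ∎

## VI. Conclusion

A convex dispatch region within each online interval is not needed for a polynomial-size convex hull description. Prohibited zones, state-dependent output limits, and switching rules can be included exactly under time-variant ramping, provided that the online states share their ramp limits and their convex piecewise linear cost. The present formulation is too large for market use, and we report no computational experiments. Two questions remain: how far the exponent can be reduced, and whether a common cost with decreasing slopes can be accommodated.

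## Appendix A: Proof of Theorem 1

### A. Size

Each period has $O(QKTH)$ labels of each level, since $\mu_i/g_i=O(TH)$ for $i\ge1$. There are therefore $O((B+1)HT^2(QKTH)^2)$ nodes. Each node has $O(T\cdot QKTH)$ split arcs, at most $(4T+5)^2$ rounding arcs, and at most one stop arc. Each node and each arc contributes $O(T)$ variables and constraints. This gives the stated size, and the bound in part 1 follows from Lemma 1.

For part 2, rescale the output so that all thresholds and ramp limits are integers, and take $\mu_i=2^{i-1}$. Then $B$ and the lengths of all coefficients are polynomial in the input length. The nodes and arcs can be enumerated directly.

### B. The projection contains the convex hull

The projection is convex and closed under increasing $\phi$. By Lemma 1, it suffices to represent a regular schedule $(q,x)$ with $\phi_s=u(q_s)f_s(x_s)$.

Set $X^0=x$. Given $X^{i-1}$, split each of its increments by Lemma 2, using the status pairs of the schedule. Let $X^i$ and $\xi^i$ be the trajectories that start at zero in period $0$ and have increments $\delta'$ and $\delta''$, respectively. Then $X^{i-1}=X^i+\xi^i$ and $X^i_s\in g_i\mathbb Z$. Moreover,

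$$
|\xi^i_s|\le2(T+1)g_i=D_i/2,\qquad|x_s-X^i_s|\le\sum_{l\le i}D_l/2\le D_i. \tag{7}
$$

We claim that $(s,q_s,X^i_s)$ is a level-$i$ label if period $s$ has level at most $i$, and that it is safe if the level is exactly $i$. For $i=0$ this is immediate. For $i\ge1$, (7) gives $\operatorname{dist}(X^i_s,\Theta_s)<2\mu_i+D_i\le3\mu_i$. If the level is exactly $i$, then $d_s\ge\mu_i$ and $D_i<\mu_i/2$. Hence $X^i_s\in R(q_s)$ and $\operatorname{dist}(X^i_s,\Theta_s)\ge\mu_i/2$.

Using these labels, build a tree from the root. At a node of level $i$, the end periods will have levels at most $i$, and the interior periods will have levels at least $i$. The following rule preserves this property.

- If the interior contains periods of level $i$, split at a median one.
- If the interior is nonempty and contains none, take the rounding arc to the labels of $X^{i+1}$, and set $\xi_{a,s}=\xi^{i+1}_s$.
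- If the interior is empty, stop.

At depth $h$, at most $T/2^h$ interior periods have level $i$. Since $2^H>T$, no split is required at depth $H$. In the second case $i<B$, and all interior periods have positive margin and are therefore ON. Thus the status pairs are $\tau_s(v)$, and (6d)–(6f) hold by Lemma 2 and (7). In the third case, the stop arc exists because the increments of $X^i$ lie in the intervals $W^i_s$.

On each level-$i$ arc of the tree, set $\lambda_a=1$ and $r_{a,s}=x_s-X^i_s$. Set the variables of all other arcs to zero. Then (6a)–(6c) and (6g) hold. For the unique split arc $a$ at period $s$, safety and (7) give $\ell_a(x_s)=u(q_s)f_s(x_s)$. Hence (6h) holds with equality.

### C. The projection is contained in the convex hull

Fix a solution of (6). Discard all arcs with $\lambda_a=0$, whose other variables vanish by (6c) and (6f). Keep only the nodes with $\lambda_v:=\sum_{a\in\operatorname{out}(v)}\lambda_a>0$. By (6a), the root and all children of remaining arcs are kept.

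We construct a finitely supported random schedule whose expected transitions and outputs are $(\chi,x)$ and whose expected costs are at most $\phi$. The difficulty is that (6b) allows the linear program to move remainder from arcs with high marginal cost to arcs with low marginal cost. We match this saving by moving pairs of sampled trajectories toward each other.

*1) Random completions.* Let $v=(i,h,\alpha,\beta)$ have end periods $t<k$. A *completion* of $v$ is a sequence $(q_s,Y_s)_{s=t}^k$, together with an arc $A_s\in\mathcal S_s$ of level at least $i$ for each $s\in J(v)$, such that:

- the states and values at $t$ and $k$ are those of $\alpha$ and $\beta$;
- $q_s=q_{A_s}$ for $s\in J(v)$;
- $(q_{s-1},q_s)\in\mathcal E_s$ and $Y_s-Y_{s-1}\in W^i_s(u(q_{s-1}),u(q_s))$ for $t<s\le k$.

If $i\ge1$, all interior states are ON, so every completion of $v$ has the status pairs $\tau_s(v)$.

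We define a random completion of each node, treating children before parents. A *preliminary sample* at $v$ is drawn by choosing $a\in\operatorname{out}(v)$ with probability $\lambda_a/\lambda_v$ and proceeding as follows.

- For a stop arc, return the two end labels.
- For a split arc at $s$, concatenate independent random completions of its two children, and set $A_s=a$.
- For a rounding arc, draw a random completion of its child, and add $\xi_{a,s}/\lambda_a$ to every $Y_s$.

The result is a completion of $v$. For a rounding arc, this follows from (6d), (6e), and $W^i=W^{i+1}+\widehat W^{i+1}$.

Now draw two independent preliminary samples $(q,Y,A)$ and $(q',Y',A')$. The random completion of $v$ is $(q,\widetilde Y,A)$, where

$$
\widetilde Y_s=Y_s-\rho(Y_s-Y'_s),\qquad\rho(d)=\max\{-2D_i,\min\{2D_i,d\}\}. \tag{8}
$$

This move is a form of the exchange property of $L^\natural$-convex sets [20], and we verify directly that it yields a completion. At level $0$ it changes nothing. At a positive level, the end values are unchanged because $Y$ and $Y'$ agree there. Since $\rho$ is nondecreasing and 1-Lipschitz, for each $s$ there is $\eta\in[0,1]$ with

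$$
\widetilde Y_s-\widetilde Y_{s-1}=(1-\eta)(Y_s-Y_{s-1})+\eta(Y'_s-Y'_{s-1}).
$$

Both increments on the right lie in $W^i_s(\tau_s(v))$, so the left side does too.

*2) Outputs remain in their ranges.* Consider a preliminary sample or random completion of $v$. Let $s\in J(v)$, and let $A_s$ have level $j$. The value $Y_s$ arises from $X_{A_s}$ through changes made along a directed path from $v$ to the node that $A_s$ leaves.

For each $l\le j$, this path has at most $H+1$ nodes of level $l$, and each changes the value by at most $2D_l$. It also has at most one rounding arc into level $l$, which changes the value by at most $D_l/2$. Therefore

$$
|Y_s-X_{A_s}|\le\sum_{l\le j}\big(2H+\tfrac52\big)D_l\le(4H+5)D_j=\frac{\mu_j}{2}-3D_j. \tag{9}
$$

For $j=0$ this says that $Y_s=X_{A_s}$. For every $j$, the safety of the label of $A_s$ now gives

$$
Y_s\in R(q_s),\qquad\ell_{A_s}(Y_s)=u(q_s)f_s(Y_s). \tag{10}
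$$

If $j\ge1$, it also gives $\operatorname{dist}(Y_s,\Theta_s)\ge3D_j$, and $f_s$ has slope $c_{A_s}$ at $Y_s$. Since $W^0=W$, the random completion of the root is a random schedule.

*3) The saving produced by (8).* Fix a node $v$ of level $i$ and a period $s\in J(v)$. Write $c=c_{A_s}$ and $c'=c_{A'_s}$ for the two preliminary samples.

Suppose that $i\ge1$ and $c>c'$. By convexity of $f_s$, we have $Y_s>Y'_s$, and a breakpoint lies between these two values. Both are at distance at least $3D_i$ from that breakpoint, so $\rho(Y_s-Y'_s)=2D_i$. The case $c<c'$ is symmetric. Thus

$$
(c-c')\,\rho(Y_s-Y'_s)=2D_i|c-c'|,
$$

and this also holds trivially when $c=c'$ or $i=0$.

The two samples are exchangeable and $\rho$ is odd. Hence $\mathbb E\rho(Y_s-Y'_s)=0$ and $\mathbb E[c\,\rho(Y_s-Y'_s)]=\frac12\mathbb E[(c-c')\rho(Y_s-Y'_s)]$. It follows that

$$
\mathbb E\widetilde Y_s=\mathbb EY_s,\qquad\mathbb E\,\ell_{A_s}(\widetilde Y_s)=\mathbb E\,\ell_{A_s}(Y_s)-D_i\,\mathbb E|c-c'|. \tag{11}
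$$

*4) Expected costs.* Fix $s\in\{1,\dots,T\}$, and consider the nodes $v$ with $s\in J(v)$. Let $F_v$ and $G_v$ be the expectations of $\ell_{A_s}(\widetilde Y_s)$ and $c_{A_s}$ in the random completion of $v$. For $a\in\operatorname{out}(v)$, let $F_a$ and $G_a$ be the expectations of $\ell_{A_s}(Y_s)$ and $c_{A_s}$ in a preliminary sample, conditional on choosing $a$. Define

$$
\Psi_v=\lambda_vF_v+G_v\sum_{a\in\operatorname{out}(v)}r_{a,s},\qquad\Psi_a=\lambda_aF_a+G_ar_{a,s}.
$$

By independence, $G_a-G_v$ is the expectation of $c-c'$ conditional on the first sample choosing $a$. Jensen's inequality gives

$$
\sum_{a\in\operatorname{out}(v)}\lambda_a|G_a-G_v|\le\lambda_v\,\mathbb E|c-c'|.
$$

Combining this with (11) and (6c), we obtain

$$
\Psi_v-\sum_{a\in\operatorname{out}(v)}\Psi_a=-\lambda_vD_i\,\mathbb E|c-c'|+\sum_{a\in\operatorname{out}(v)}(G_v-G_a)r_{a,s}\le0. \tag{12}
$$

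Next, let $w\ne v_0$ with $s\in J(w)$, and let $a\in\operatorname{in}(w)$. By construction, $G_a=G_w$ and $F_a=F_w+G_w\xi_{a,s}/\lambda_a$. Constraints (6a) and (6b) yield

$$
\sum_{a\in\operatorname{in}(w)}\Psi_a=\sum_{a\in\operatorname{in}(w)}\big(\lambda_aF_w+G_w(r_{a,s}+\xi_{a,s})\big)=\Psi_w. \tag{13}
$$

Every arc leaving a node whose interior contains $s$ either belongs to $\mathcal S_s$ or has exactly one child whose interior contains $s$. Sum (12) over all such nodes, and cancel terms using (13). By (6h),

$$
\Psi_{v_0}\le\sum_{a\in\mathcal S_s}\Psi_a=\sum_{a\in\mathcal S_s}\big(\ell_a(X_a)\lambda_a+c_ar_{a,s}\big)\le\phi_s. \tag{14}
$$

At the root, $\lambda_{v_0}=1$, and all remainders vanish because $D_0=0$. Hence $\Psi_{v_0}=F_{v_0}$. By (10), this is the expected production cost of the random schedule in period $s$.

*5) Expected outputs and transitions.* Repeat step 4 with every $\ell_a$ replaced by the identity function, so that all slopes equal one. The first identity in (11) makes (12) an equality, and (13) is unchanged. The expected output in period $s$ is therefore $\sum_{a\in\mathcal S_s}(X_a\lambda_a+r_{a,s})=x_s$.

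For $e\in\mathcal E_s$, consider the nodes whose end periods satisfy $t<s\le k$. Let $\pi_v$ be the probability that the random completion of such a node uses $e$, and let $\pi_a$ be this probability conditional on the first sample choosing $a$. Since (8) preserves states, $\lambda_v\pi_v=\sum_{a\in\operatorname{out}(v)}\lambda_a\pi_a$. Each arc in this sum is either a stop arc or has exactly one child $w$ of the same kind, and then $\pi_a=\pi_w$. Summing over these nodes and using (6a) gives $\pi_{v_0}=\sum_{a\in\mathcal P_e}\lambda_a=\chi_e$.

The random schedule thus has mean $(\chi,x)$ and expected costs at most $\phi$. Since $\operatorname{conv}(\mathcal X)$ is closed under increasing $\phi$, it contains $(\chi,x,\phi)$. The two inclusions prove that the projection equals $\operatorname{conv}(\mathcal X)$. Finally, a linear minimum attained on $\operatorname{conv}(\mathcal X)$ is also attained on $\mathcal X$, where $\chi$ is binary. ∎
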